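# How Many Levels Break Monotonicity? Sharp Thresholds for the $q$-$z$ Family of Quantum Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $q$-$z$-relative entropies generate a metric $g_{q,z}$ on the invertible states of every finite-level system. We ask how far its monotonicity extends when only systems with at most $n$ levels are allowed. We first prove a finite-level version of Petz's theorem: a metric of Petz form is monotone on at most $n$ levels if its function is matrix monotone of order $2n-1$, and only if it is matrix monotone of order $n-2$. For the $q$-$z$ family we go further. By symmetry let $q\ge 1/2$, with $q\neq1$. The metric is monotone in all dimensions exactly when $z\ge z_*=\max\{1/2,q/2,q-1\}$. For fixed $q\in(1/2,1)\cup(1,2)$, the least number of levels on which monotonicity fails is asymptotic to $\sqrt{C(q)/(z_*-z)}$ as $z\uparrow z_*$, with an explicit constant $C(q)$. For $q=1/2$ and for $q\geq2$, three levels suffice whenever $z<z_*$. The lower bound rests on an asymptotically sharp uncertainty principle for the information lost in an $n$-level channel.

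## 1. Introduction

Quantum information geometry measures the distinguishability of nearby states by means of Riemannian metrics. The basic requirement on such a metric is monotonicity: no stochastic map should increase it. Petz [8] showed that monotone metrics correspond to operator monotone functions. His theorem concerns systems of all dimensions at once, and it does not say what happens when the number of levels is bounded.

Ciaglia, Di Cosmo, Laudato, Marmo, Mele, Ventriglia and Vitale [3] computed the metric $g_{q,z}$ generated by the $q$-$z$-relative entropies of [1]. They showed that it is monotone whenever the entropies satisfy the Data Processing Inequality (DPI). A footnote in their Section 5.1 asserts operator monotonicity for all $z>0$ and $q\in[0,1]$. This is too strong, as the results of Takahashi and Fujiwara [10] on the line $z=q$ already show. Zhang [12] later determined the range of the DPI. Wilde [11] posed the problem of finding the range of monotonicity of the metric, and sufficient conditions for functions of the relevant type appear in [7]. All these works deal with unbounded dimension.

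Here we determine, to leading order, how much can be gained by bounding the dimension. The metric is invariant under $q\mapsto1-q$, and at $q=1$ it is the monotone von Neumann–Umegaki metric for every $z$. We therefore assume throughout that $q\ge1/2$, $q\ne1$ and $z>0$. Let $N(q,z)$ be the least $n$ such that a stochastic map between systems with at most $n$ levels increases $g_{q,z}$. An elementary argument shows that $N(q,z)=\infty$ exactly when
$$z\ge z_*(q):=\max\{1/2,\ q/2,\ q-1\}.$$
Our main result is that, for fixed $q\in(1/2,1)\cup(1,2)$ and $z\uparrow z_*$,
$$N(q,z)\sim\sqrt{\frac{C(q)}{z_*-z}},\qquad C(q)=\begin{cases}\pi\,(q-\tfrac12)\,|\cot\pi q|,&\tfrac12<q<1,\\[2pt] \tfrac{\pi q}{2}\,|\cot\tfrac{\pi}{q}|,&1<q<2.\end{cases}\tag{1.1}$$
In particular, no fixed number of levels can certify monotonicity, even within this two-parameter family.

Several ingredients are classical. The completion of squares in Section 2 underlies the proofs of Lesniewski and Ruskai [5] and, in dual form, the variational method of Pusz and Woronowicz [9]. The use of block matrices for necessity goes back to [8]. We also use a Bernstein–Walsh estimate for rational functions (see [2] for inequalities of this type) and a test function of Fejér–Korovkin type.

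The new point is a count of poles. The usual proofs work with the modular operator, a matrix of size $n^2$. We show that only $2n-1$ poles interact at a time. We then show that, up to subexponential factors, this number can be reduced to $n+2$ together with a negligible set of remote poles. The second reduction gives the constant in (1.1).

Section 2 contains the finite-level version of Petz's theorem. Section 3 studies the spectral density of the $q$-$z$ family, and Section 4 proves the uncertainty principle. Section 5 proves (1.1), Section 6 collects some consequences, and Section 7 concludes. The reduction of the number of poles is carried out in the Appendix.

## 2. Quantum metrics and monotonicity on $n$ levels

Let $\mathcal S_n$ be the manifold of invertible states on $\mathbb C^n$, $n\geq2$. A *stochastic map* is a completely positive trace preserving map $\phi(\cdot)=\sum_\nu K_\nu\,\cdot\,K_\nu^*$ that sends invertible states to invertible states. Inner products and norms of matrices are those of Hilbert and Schmidt. We write $L_\rho,R_\rho$ for left and right multiplication by $\rho$.

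Let $f:(0,\infty)\to(0,\infty)$ be continuous, with $f(1)=1$ and $f(t)=tf(1/t)$. The associated metric *of Petz form* is
$$g^f_\rho(H,H)=\langle H,J_\rho^{-1}H\rangle,\qquad J_\rho=f(L_\rho R_\rho^{-1})R_\rho .$$

**Definition 1.** The metric $g^f$ is *monotone on $n$ levels* if $g^f_{\phi(\rho)}(\phi(H),\phi(H))\le g^f_\rho(H,H)$ for all stochastic maps $\phi:\mathcal S_{n_1}\to\mathcal S_{n_2}$ with $n_1,n_2\le n$, all $\rho\in\mathcal S_{n_1}$ and all tangent vectors $H$.

A function is *matrix monotone of order $r$* if it preserves the order of positive definite $r\times r$ matrices. We use the following results of Löwner [6] (see also [4]).

- For $r\ge2$, such a function $h$ is $C^1$, and its matrices of divided differences $(h[t_i,t_j])_{i,j\le r}$ are positive semidefinite.
- A nonconstant function that is matrix monotone of every order extends to a holomorphic map of the upper half-plane into itself.

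Since inversion reverses the order, the functions $f$, $-1/f$ and $t/f(t)=1/f(1/t)$ are matrix monotone of exactly the same orders.

### 2.1 The defect of a stochastic map

A *resolvent of* $\rho>0$ is a function $Z_s=(L_\rho+sR_\rho)^{-1}\Gamma$, with $\Gamma$ a constant matrix. In an eigenbasis of $\rho$, with eigenvalues $p_i$, its entries are $\Gamma_{ij}/(p_i+sp_j)$.

**Definition 2.** An *$n$-level defect* is a finite sum
$$P(s)=\sum_\nu\big(\|A_\nu(s)\|^2+s\|B_\nu(s)\|^2\big),\qquad s>0,$$
where
$$A_\nu=\rho^{1/2}(K_\nu^*Z'_s-Z_sK_\nu^*-M_\nu),\qquad B_\nu=(Z'_sK_\nu-K_\nu Z_s)\rho^{1/2}.\tag{2.1}$$
Here $Z_s,Z'_s$ are resolvents of positive definite matrices $\rho,\rho'$ of size at most $n$, and $K_\nu,M_\nu$ are constant matrices.

Put $\Pi_{\rho,s}=sL_\rho R_\rho(L_\rho+sR_\rho)^{-1}$.

**Proposition 1.** *Let $\phi$ be a stochastic map between systems with at most $n$ levels, and let $\rho'=\phi(\rho)$. For arbitrary matrices $H$ and $X'$, put $H'=\phi(H)$ and $X=\phi^*(X')$. Then*
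$$P_H(s)=\langle H,(L_\rho+sR_\rho)^{-1}H\rangle-\langle H',(L_{\rho'}+sR_{\rho'})^{-1}H'\rangle$$
*is an $n$-level defect with $M_\nu=0$, and*
$$P^{X'}(s)=\langle X',\Pi_{\rho',s}X'\rangle-\langle X,\Pi_{\rho,s}X\rangle$$
*is an $n$-level defect.*

*Proof.* For arbitrary $Y,Y'$, expanding the squares and using $\sum K_\nu^*K_\nu=1$ gives
$$\begin{aligned}\sum_\nu\|\rho^{1/2}(K_\nu^*Y'-YK_\nu^*)\|^2&=\|\rho'^{1/2}Y'\|^2+\|\rho^{1/2}Y\|^2-2\operatorname{Re}\langle Y',\phi(\rho Y)\rangle,\\ \sum_\nu\|(Y'K_\nu-K_\nu Y)\rho^{1/2}\|^2&=\|Y'\rho'^{1/2}\|^2+\|Y\rho^{1/2}\|^2-2\operatorname{Re}\langle Y',\phi(Y\rho)\rangle.\end{aligned}$$

For $P_H$, let $\rho Z+sZ\rho=H$ and $\rho'Z'+sZ'\rho'=H'$. Use $(Z,Z')$ in both identities, and add the first to $s$ times the second. The result is $\langle Z',H'\rangle+\langle Z,H\rangle-2\langle Z',H'\rangle=P_H(s)$.

For $P^{X'}$, let $\rho Z+sZ\rho=\rho X$, and likewise with primes. Then $\rho(X-Z)=sZ\rho=\Pi_{\rho,s}X$. Use $(X-Z,X'-Z')$ in the first identity and $(Z,Z')$ in the second. The same combination now equals
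$$\langle X',\Pi_{\rho',s}X'\rangle+\langle X,\Pi_{\rho,s}X\rangle-2\operatorname{Re}\langle X',\phi(\Pi_{\rho,s}X)\rangle=P^{X'}(s).$$
This has the required form, with $M_\nu=K_\nu^*X'-XK_\nu^*$. ∎

### 2.2 Levels and Löwner orders

**Proposition 2.**

1. *If $f$ is matrix monotone of order $n_1+n_2-1$, then no stochastic map $\mathcal S_{n_1}\to\mathcal S_{n_2}$ increases $g^f$. In particular, order $2n-1$ implies monotonicity on $n$ levels.*
2. *If $n\ge3$ and $g^f$ is monotone on $n$ levels, then $f$ is matrix monotone of order $n-2$.*

*Proof.* (1) On the span of the functions $(t+s)^{-1}$ and $(t+s)^{-2}$ of $s$, where $t>0$, define a linear functional by
$$\Lambda\big((t+s)^{-1}\big)=1/f(t),\qquad \Lambda\big((t+s)^{-2}\big)=-(1/f)'(t).$$
Then $g^f_\rho(H,H)-g^f_{\rho'}(H',H')=\Lambda(P_H)$. Partial fractions give
$$\Lambda\Big(\frac1{(t+s)(t'+s)}\Big)=(-1/f)[t,t'],\qquad \Lambda\Big(\frac s{(t+s)(t'+s)}\Big)=(\mathrm{id}/f)[t,t'].$$

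Work in eigenbases of $\rho$ and $\rho'$. The $(i,k)$ entry of $B_\nu$ is a linear combination of functions $(t+s)^{-1}$, where $t$ is one of the numbers $p'_i/p'_j$ ($j\le n_2$) or $p_j/p_k$ ($j\le n_1$). Both lists contain $1$, so at most $n_1+n_2-1$ values of $t$ occur. The same count holds for each entry of $A_\nu$. By Löwner's criterion, each entry contributes a nonnegative term to $\Lambda(P_H)$.

(2) Let $0<T_1\le T_2$ be matrices of size $n-2$. Then $K=T_1^{1/2}T_2^{-1/2}$ is an invertible contraction, and we write $1-K^*K=\sum_j|v_j\rangle\langle v_j|$. On $\mathbb C^{n-2}\oplus\mathbb Ce_0\oplus\mathbb Ce_1$, consider the stochastic map with Kraus operators $K\oplus1\oplus1$ and $|e_1\rangle\langle v_j|$. Up to a normalization, which plays no role, take
$$\rho=T_2\oplus1\oplus1,\qquad H=|h\rangle\langle e_0|+|e_0\rangle\langle h|,\qquad h\in\mathbb C^{n-2}.$$
The output state is $T_1\oplus1\oplus(1+\operatorname{Tr}(T_2-T_1))$, and $h$ is replaced by $Kh$. Monotonicity for all $h$ gives $K^*f(T_1)^{-1}K\le f(T_2)^{-1}$. Conjugating by $T_2^{1/2}$, we obtain $T_1f(T_1)^{-1}\le T_2f(T_2)^{-1}$. Thus $t/f(t)$, and with it $f$, is matrix monotone of order $n-2$. ∎

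## 3. The $q$-$z$ family

Set
$$a=\frac qz,\qquad b=\frac{1-q}z,\qquad c=a+b=\frac1z,\qquad \kappa=\frac{ab}{c},$$
so that $a\ge|b|>0$. The tensor computed in [3, Section 6] is the pullback of the metric $g_{q,z}=g^f$ with
$$f(t)=\kappa\,\frac{(t-1)(t^c-1)}{(t^a-1)(t^b-1)}=\frac\kappa2\,(t-1)\left(\frac{t^a+1}{t^a-1}+\frac{t^b+1}{t^b-1}\right).\tag{3.1}$$
In integrals over $x$ we always put $s=e^x$. Define $D_u(x)=\cosh ux-\cos\pi u$ and
$$\Theta(x)=\sin(\pi|b|)\,D_a(x)+\operatorname{sgn}(b)\sin(\pi a)\,D_b(x).$$
A trigonometric identity gives
$$\Theta(0)=4\sin\frac{\pi a}2\,\sin\frac{\pi|b|}2\,\sin\frac{\pi c}2.\tag{3.2}$$

**Proposition 3.** *If $q<1$, $a<2$ and $b<1$, then*
$$f(t)=\kappa(1+t)+\int_{\mathbb R}\frac{ts}{t+s}\,w_z(x)\,dx,\qquad w_z=\frac{\kappa}{2\pi}\,\frac{1+s}{s}\,\frac{\Theta}{D_aD_b}.\tag{3.3}$$
*If $q>1$, $c<2$ and $|b|<1$, then*
$$\frac1{f(t)}=\int_{\mathbb R}\frac{w_z(x)}{t+s}\,dx,\qquad w_z=\frac1{\pi|\kappa|}\,\frac s{1+s}\,\frac\Theta{D_c}.\tag{3.4}$$

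*Proof.* Let $F(t)=(f(t)-\kappa(1+t))/t$ in the first case and $F=1/f$ in the second. By the hypotheses, $F$ is holomorphic off $(-\infty,0]$ and extends continuously to both sides of $(-\infty,0)$. At the origin $F=O(|t|^{-\theta})$, with $\theta=1-b$ and $\theta=|b|$ respectively. Since $F(1/t)=tF(t)$, we have $F=O(|t|^{\theta-1})$ at infinity. As $0<\theta<1$, Cauchy's formula gives
$$F(t)=-\frac1\pi\int_0^\infty\frac{\operatorname{Im}F(-s+i0)}{t+s}\,ds.$$
It remains to insert the boundary values, which follow from (3.1):
$$\operatorname{Im}f(-s+i0)=\frac{|\kappa|(1+s)\,\Theta}{2D_aD_b},\qquad |f(-s+i0)|^2=\frac{\kappa^2(1+s)^2D_c}{2D_aD_b}.\qquad∎$$

**Proposition 4.** *We have $N(q,z)=\infty$ if and only if $z\ge z_*$. Moreover, $N(q,z)\le3$ whenever $z<|1-q|$. In particular, $N(q,z)\le3$ for all $z<z_*$ if $q=1/2$ or $q\ge2$.*

*Proof.* By Proposition 2, $N=\infty$ exactly when $f$ is operator monotone.

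Let $z>z_*$. Then $a<2$, $|b|<1$ and $c<2$, so $\Theta(0)>0$. Since $\cosh ax-1\ge(a/b)^2(\cosh bx-1)$,
$$\Theta(x)-\Theta(0)\ge a^2(\cosh bx-1)\left[\frac{\sin\pi|b|}{b^2}+\operatorname{sgn}(b)\frac{\sin\pi a}{a^2}\right].$$
The second term in the bracket is negative only if $b>0$ and $a>1$, or if $b<0$ and $a<1$. Put $a'=2-a$ and $a'=a$ respectively. In both cases $|b|<a'<1$. Since $u^{-2}\sin\pi u$ decreases on $(0,1)$,
$$\frac{|\sin\pi a|}{a^2}\le\frac{\sin\pi a'}{a'^2}\le\frac{\sin\pi|b|}{b^2}.$$
Hence $w_z>0$, and $f$ is operator monotone by Proposition 3. The case $z=z_*$ follows by taking a limit.

Conversely, if $q<1$ and $z<1/2$, the continuation of $f$ vanishes at $e^{2\pi iz}$. If $q>1$ and $z<q/2$, it has a pole at $e^{2\pi i/a}$. Both points lie in the upper half-plane, so $f$ is not operator monotone.

Finally, let $z<|1-q|$, that is, $|b|>1$. For $q<1$ we have $f(t)=\kappa(1-t+o(t))$ at the origin. For $q>1$ we have $f(t)\to0$ at infinity. In either case $f$ is not increasing, and Proposition 2 gives $N\le3$. ∎

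For the remaining values of $q$, the density becomes negative only in a small window when $z$ crosses $z_*$.

**Proposition 5.** *Fix $q\in(1/2,1)\cup(1,2)$. For $z<z_*$ sufficiently close to $z_*$, Proposition 3 applies and*
$$w_z(x)=(x^2-x_z^2)\,u_z(x),\qquad x_z>0,\qquad x_z^2\sim\frac{\pi^2(z_*-z)}{C(q)}.\tag{3.5}$$
*As $z\uparrow z_*$, the functions $u_z$ converge locally uniformly to a positive continuous function. With constants independent of $z$,*
$$e^{-2|x|}\lesssim u_z(x)\lesssim \frac{e^{|x|}}{1+x^2}.\tag{3.6}$$

*Proof.* The hypotheses of Proposition 3 hold at $z_*$, and hence nearby. Write $\Delta=z_*-z$.

Let $q<1$. At $z_*$ we have $a=2q$, $b=2-2q$ and
$$\Theta(x)=\sin(\pi b)(\cosh ax-\cosh bx)=2(2q-1)|\sin2\pi q|\,x^2+O(x^4).$$
For $z<z_*$, (3.2) gives $\Theta(0)\sim-8\pi\Delta\sin^2\pi q$.

Let $q>1$. At $z_*$ we have $a=2$, $|b|=2-2/q$ and
$$\Theta(x)=\sin(\pi|b|)(\cosh2x-1)=2|\sin(2\pi/q)|\,x^2+O(x^4).$$
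For $z<z_*$, (3.2) gives $\Theta(0)\sim-(8\pi\Delta/q)\sin^2(\pi/q)$.

In both cases $\Theta$ is analytic in $(x^2,z)$. At $z_*$ it is positive for real $x\ne0$ and has a simple zero in $x^2$ at the origin. The implicit function theorem gives (3.5) and the convergence of $u_z$.

For large $|x|$ we have $\Theta\asymp e^{a|x|}$, uniformly for $z$ near $z_*$, because $a>|b|$ and $0<|b|<1$. Hence $e^{-|x|}\lesssim w_z\lesssim e^{|x|}$ for large $|x|$, and (3.6) follows. ∎

## 4. An uncertainty principle for defects

To violate monotonicity, a defect must concentrate near the window $|x|<x_z$. We now show that an $n$-level defect has asymptotic width at least $\pi/n$. The algebraic input is the following statement, proved in the Appendix.

**Proposition 6.** *Let $W=(A_\nu,B_\nu)_\nu$ be the vector-valued function (2.1) of an $n$-level defect. There are a finite list $\mathcal F$ of positive numbers and a vector-valued rational function $Q$ with the following properties.*

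1. *$\sum_{t\in\mathcal F}e^{-|\log t|/2}\le32\,n^{1/5}$.*
2. *Each coordinate of $Q$ is bounded at infinity. Its poles, counted with multiplicity, are among the points $-t$ with $t\in\mathcal F$ and at most $n+2$ further points of $(-\infty,0)$, which may depend on the coordinate.*
3. *For $s=e^{x+iy}$ with $|y|\le1$, and with an absolute constant $C_0$,*
$$e^{-C_0(n^{9/10}+|x|)}\|W(s)\|\le\|Q(s)\|\le e^{C_0(n^{9/10}+|x|)}\|W(s)\|.$$

For an integer $k\ge1$ put
$$e_k(x)=\cosh^{-4k}(x/2),\qquad \|r\|_k^2=\int_{\mathbb R}\|r(e^x)\|^2e_k(x)\,dx.$$
Define also
$$\gamma(x,y)=\operatorname{artanh}\frac{|\sin(y/2)|}{\cosh(x/2)},\qquad\gamma(y)=\gamma(0,y).$$
For $|y|\le1$ we have $\gamma(x,y)\le\gamma(y)\le1$ and, by convexity of $\operatorname{artanh}$, $\gamma(x,y)\le2e^{-|x|/2}$. Moreover, $\gamma(y)/y\to1/2$ as $y\downarrow0$.

**Proposition 7.** *Let $r$ be a scalar rational function, bounded at infinity, whose poles with multiplicity are among $-t_1,\dots,-t_d<0$. For $0<|y|\le1$,*
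$$|r(e^{x+iy})|\le C_{k,y}\,e^{k|x|}\,\|r\|_k\,\exp\sum_j\gamma(x-\log t_j,y).$$

*Proof.* Append $2k$ copies of $1$ to the list of the $t_j$, and consider
$$F(\xi)=\frac{r(e^\xi)}{\cosh^{2k}(\xi/2)}\prod_j\frac{e^{\xi/2}-i\sqrt{t_j}}{e^{\xi/2}+i\sqrt{t_j}}.$$
This function is holomorphic on the strip $0\le\operatorname{Im}\xi\le2\pi$ and decays exponentially there. Its $L^2$ norm on either edge is $\|r\|_k$. Cauchy's formula gives $|F(x+iy)|\le C_y\|r\|_k$ for $0<y\le1$. The $j$-th factor of the product has modulus $e^{-\gamma(x-\log t_j,y)}$, which proves the claim for $y>0$. For $y<0$, apply it to $\overline{r(\bar s)}$. ∎

**Proposition 8.** *Fix $k\ge1$. As $n\to\infty$, uniformly over all $n$-level defects $P$,*
$$\int_{\mathbb R}x^2P(e^x)\,e_k(x)\,dx\ \ge\ (1-o(1))\,\frac{\pi^2}{n^2}\int_{\mathbb R}P(e^x)\,e_k(x)\,dx.\tag{4.1}$$

*Proof.* Put
$$V(\xi)=\cosh^{-2k}(\xi/2)\,\big(A_\nu(e^\xi),\,e^{\xi/2}B_\nu(e^\xi)\big)_\nu,$$
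so that $\|V(x)\|^2=P(e^x)e_k(x)$ for real $x$. We may assume that $\|V\|_{L^2}=1$ and that $\|xV\|_{L^2}\le\pi/n$. Then $\|W\|_{k+1}=O(1)$.

Fix $0<y\le1$. Each entry of $W$ in the eigenbases of $\rho,\rho'$ has at most $2n$ poles. By Proposition 7,
$$\|V(x\pm iy)\|\le e^{2n+O(1+|x|)}\qquad(x\in\mathbb R).\tag{4.2}$$

Near the origin we use $Q$ instead. By Proposition 6(3), there is an integer $k'$, depending only on $k$, such that $\|Q\|_{k'}\le e^{o(n)}$. For $|x|\le\log n$,
$$\sum_{t\in\mathcal F}\gamma(x-\log t,y)\le2\sqrt n\sum_{t\in\mathcal F}e^{-|\log t|/2}\le64\,n^{7/10}.$$
Apply Proposition 7 to each coordinate of $Q$, sum the squares, and return to $W$ by Proposition 6(3). This gives
$$\|V(x\pm iy)\|\le e^{n\gamma(y)+o(n)}\qquad(|x|\le\log n).\tag{4.3}$$

Now let $U(\xi)=e^{-\lambda\xi^2}V(\xi)$, with $\lambda=n/\log n$. On the real line,
$$\|xU\|_{L^2}\le\|xV\|_{L^2},\qquad \|U\|_{L^2}^2\ge1-2\lambda\pi^2/n^2=1-o(1).$$
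Since $\lambda x^2\ge n|x|$ for $|x|\ge\log n$, the bounds (4.2) and (4.3) imply
$$\|U(\cdot\pm iy)\|_{L^2}\le e^{n\gamma(y)+o(n)}.$$
By a shift of contour and Plancherel's theorem, the unitary Fourier transform satisfies
$$\int e^{2y|\omega|}\|\widehat U(\omega)\|^2d\omega\le e^{2n\gamma(y)+o(n)}.$$

Fix $\varepsilon>0$ and put $\Omega=n(\gamma(y)/y+\varepsilon)$. The $L^2$ norm of $\widehat U$ outside $[-\Omega,\Omega]$ is then $o(1)$. Let $\chi$ equal $1$ on this interval, vanish for $|\omega|\ge(1+\varepsilon)\Omega$, and be linear in between. Wirtinger's inequality gives
$$\frac{\pi(1-o(1))}{2(1+\varepsilon)\Omega}\le\|(\chi\widehat U)'\|_{L^2}\le\|xU\|_{L^2}+\frac{o(1)}{\varepsilon\Omega}.$$
Therefore
$$n\|xV\|_{L^2}\ge\frac{\pi}{2(1+\varepsilon)(\gamma(y)/y+\varepsilon)}-o(1).$$
Since $\varepsilon$ and $y$ can be taken arbitrarily small, (4.1) follows. ∎

## 5. The $n$-level threshold

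We can now prove the main result.

**Proposition 9.** *Fix $q\in(1/2,1)\cup(1,2)$, and let $r(q,z)$ be the least order for which the function (3.1) is not matrix monotone. As $z\uparrow z_*$,*
$$N(q,z)\sim r(q,z)\sim\sqrt{\frac{C(q)}{z_*-z}}.$$

*Proof.* By (3.5), the right-hand side is asymptotic to $\pi/x_z$. Proposition 2 gives $N\le r+2$. It therefore suffices to bound $N$ from below and $r$ from above. Fix a small $\varepsilon>0$.

*Lower bound on $N$.* By Proposition 5, there is $\eta>0$ such that $|u_z(x)/u_z(0)-1|\le\varepsilon$ for $|x|\le\eta$ and $z$ near $z_*$. By (3.6), we can then choose $k$, independent of $z$, so that
$$u_z\ge(1-\varepsilon)\,u_z(0)\,e_k\quad\text{on }\mathbb R.$$
For $z$ close enough to $z_*$, we also have $u_z\le(1+2\varepsilon)u_z(0)e_k$ on $[-x_z,x_z]$. Hence
$$w_z(x)\ge u_z(0)\,e_k(x)\big((1-\varepsilon)x^2-(1+2\varepsilon)x_z^2\big)\qquad(x\in\mathbb R).$$
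Take $n=\lfloor(1-3\varepsilon)\pi/x_z\rfloor$. For $z$ close to $z_*$, Proposition 8 yields
$$\int_{\mathbb R}P(e^x)\,w_z(x)\,dx\ge0\quad\text{for every }n\text{-level defect }P.\tag{5.1}$$

Let $\phi$ be a stochastic map between systems with at most $n$ levels. If $q>1$, then (3.4), Proposition 1 and (5.1) give
$$g^f_\rho(H,H)-g^f_{\rho'}(H',H')=\int P_H(e^x)\,w_z(x)\,dx\ge0.$$

If $q<1$, then (3.3) reads
$$J_\rho=\kappa(L_\rho+R_\rho)+\int\Pi_{\rho,s}\,w_z\,dx,\qquad\kappa>0.$$
The Kadison–Schwarz inequality gives $\phi(L_\rho+R_\rho)\phi^*\le L_{\rho'}+R_{\rho'}$. Together with (5.1) for the defects $P^{X'}$, this shows that $\phi J_\rho\phi^*\le J_{\rho'}$. Thus $J_{\rho'}^{-1/2}\phi J_\rho^{1/2}$ is a contraction, and so $\phi^*J_{\rho'}^{-1}\phi\le J_\rho^{-1}$.

In both cases $g_{q,z}$ is monotone on $n$ levels, so $N>n$.

*Upper bound on $r$.* Let $m=\lceil\pi/(2(1-\varepsilon)x_z)\rceil$. The smallest positive zero of the Chebyshev polynomial $T_{2m}$ is $v_0=\sin(\pi/4m)$, and $2v_0\le(1-\varepsilon)x_z$. Put
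$$G(v)=\frac{T_{2m}(v)}{v^2-v_0^2},\qquad d\mu=\frac{dv}{\sqrt{1-v^2}}\quad\text{on }(-1,1).$$
Since $G$ is a polynomial of degree $2m-2$, it is orthogonal to $T_{2m}$ in $L^2(\mu)$. Equivalently,
$$\int v^2G^2d\mu=v_0^2\int G^2d\mu.\tag{5.2}$$

For $v>v_0$ we have $v^2G^2\ge T_{2m}^2/v^2$. Integrating between the first two positive zeros shows that the left-hand side of (5.2) is at least a constant times $m$. On the other hand, $G$ stays bounded outside any fixed neighbourhood of $0$. After normalization, both $G^2d\mu$ and $v^2G^2d\mu$ therefore converge weakly to the point mass at $0$.

Now put
$$v=\tanh\frac x2=\frac{s-1}{s+1},\qquad \psi(s)=(1-v^2)G(v),\qquad h_z(v)=2(1-v^2)^{3/2}u_z(x).$$
By Proposition 5, the functions $h_z$ and $(x/2v)^2h_z$ are uniformly bounded and equicontinuous at $0$. They have the same value there, and this value is bounded away from zero. Using (5.2), we find for $z$ near $z_*$ that
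$$\begin{aligned}\int\psi^2w_z\,dx&=\int(x^2-x_z^2)\,h_z\,G^2d\mu\\&=h_z(0)\Big[(1+o(1))\,4v_0^2-(1+o(1))\,x_z^2\Big]\int G^2d\mu<0.\end{aligned}$$

The rational function $\psi$ has denominator $(1+s)^{2m}$ and vanishes at $0$ and at $\infty$. Replace this denominator by $\prod_{j\le2m}(t_j+s)$, with distinct $t_j$ close to $1$. By dominated convergence, the resulting function $\tilde\psi$ still satisfies $\int\tilde\psi^2w_z\,dx<0$.

If $q>1$, write $\tilde\psi=\sum_j\beta_j/(t_j+s)$. By (3.4),
$$\sum_{i,j}\beta_i\beta_j\,(-1/f)[t_i,t_j]=\int\tilde\psi^2w_z\,dx<0.$$
If $q<1$, write $\tilde\psi=s\sum_j\beta_j/(t_j+s)$, where $\sum_j\beta_j=0$. By (3.3),
$$\sum_{i,j}\beta_i\beta_j\,f[t_i,t_j]=\int\tilde\psi^2w_z\,dx<0.$$
In both cases $r\le2m$. Letting $\varepsilon\to0$ completes the proof. ∎

## 6. Consequences and explicit examples

Proposition 9 can be restated for a fixed number of levels.

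**Proposition 10.** *Fix $q\in(1/2,1)\cup(1,2)$ and $0<\varepsilon<C(q)$. For all sufficiently large $n$, the metric $g_{q,z}$ is monotone on $n$ levels whenever $z\ge z_*-(C(q)-\varepsilon)/n^2$. It is not monotone on $n$ levels whenever $0<z\le z_*-(C(q)+\varepsilon)/n^2$.*

*Proof.* In view of Propositions 4 and 9, we only need $N(q,\cdot)$ to be bounded on each interval $(0,z_*-\eta]$. It is at most $3$ for $z<|1-q|$. It is finite for $z<z_*$, and it is locally bounded there because a strict violation persists under small changes of $z$. Compactness concludes the proof. ∎

For example, at $q=3/4$ the DPI holds exactly for $z\ge3/4$ [12]. The metric is monotone in all dimensions exactly for $z\ge1/2$. On $n$ levels, the transition occurs at
$$z=\frac12-\frac{\pi+o(1)}{4n^2}.$$
At $q=3/2$, the $n$-level transition occurs at $z=3/4-(\sqrt3\,\pi+o(1))/(4n^2)$.

**Remark 1.** Let $z<z_*$ and $n<N(q,z)$. Then $S(\rho,\varrho)=\frac12g^f_\varrho(\rho-\varrho,\rho-\varrho)$ is a divergence function in the sense of [3]. It generates $g_{q,z}$ and satisfies the DPI on all systems with at most $n$ levels. Yet its metric is not the restriction of any monotone family, since the qubit metric already determines $f$. The passage from the DPI to operator monotonicity used in [3] therefore requires the DPI in unbounded dimension.

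**Remark 2.** Proposition 9 shows that the order $n-2$ in Proposition 2(2) cannot be replaced by $(1+\varepsilon)n$. It also shows that the order $2n-1$ in Proposition 2(1) cannot be replaced by $(1-\varepsilon)n$. Likewise, the constant $\pi^2$ in (4.1) cannot be replaced by a larger one valid for all $k$, since the lower bound on $N$ would then exceed the upper bound.

## 7. Conclusions and outlook

For every metric of Petz form, monotonicity on $n$ levels lies between matrix monotonicity of orders $n-2$ and $2n-1$. For the $q$-$z$ family with $q\in(1/2,1)\cup(1,2)$, restricting to $n$ levels extends the range of monotonicity beyond $z_*$ by $(C(q)+o(1))/n^2$. For $q=1/2$ and for $q\ge2$, it does not extend the range at all once $n\ge3$.

Two questions are left open. We do not know whether order $n+o(n)$ suffices in Proposition 2(1) for every $f$. Also, our asymptotics are for fixed $q$, so they do not describe the crossovers at $q=1/2$ and $q=2$, where $C(q)$ vanishes, or at $q=1$, where it diverges.

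## Appendix. Explicit computations

We prove Proposition 6. Two vector-valued functions are called *comparable* if their norms satisfy the inequalities in part (3), with some absolute constant. This relation is preserved by direct sums with a common constant, and by a bounded number of successive replacements.

**Step 1: splitting the spectra.** Put $\ell=n^{9/10}$ and $x_i=\log p_i$, and let $F(x)=\sum_ie^{-|x-x_i|/2}$. In each interval $[j\ell,(j+1)\ell]$, $j\in\mathbb Z$, choose a point $c_j$ that minimizes $F$. Since $\int F\le4n$, we have $\sum_jF(c_j)\le4n/\ell$.

Group the eigenvalues according to the interval $[c_j,c_{j+1})$ that contains $x_i$. Within a group, the ratio of two eigenvalues is at most $e^{2\ell}$. Two eigenvalues in different groups are separated by some $c_j$, so that
$$\sum_{i,i'\text{ in different groups}}e^{-|x_i-x_{i'}|/2}\le\sum_jF(c_j)^2\le16\,n^{1/5}.$$
Do the same for $\rho'$. Let $\mathcal F$ list the ratios $p_i/p_{i'}$ and $p'_i/p'_{i'}$ between different groups. This proves part (1).

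Let $\mathcal R_d$ be the vector space of rational functions with denominator $\prod_{t\in\mathcal F}(t+s)$ that are $O(|s|^d)$ at infinity. We use the same symbol for matrices with such entries. Constants belong to $\mathcal R_0$, and so do the blocks of $Z_s$ and $Z'_s$ that connect different groups.

Fix $\nu$, one group for $\rho$ and one group for $\rho'$. It suffices to treat the corresponding blocks $A,B$ of $A_\nu,B_\nu$. From now on $\rho,\rho',Z,Z',K$ also denote the corresponding blocks. Then $Z,Z'$ are still resolvents of $\rho,\rho'$, and these two matrices have condition numbers at most $e^{2\ell}$.

Put $Y=K\rho^{1/2}$ and $\tilde Z=\rho^{-1/2}Z\rho^{1/2}$. Then $\tilde Z$ is a resolvent of $\rho$, and $\rho^{1/2}Z\rho^{-1/2}+s\tilde Z$ is constant. Thus (2.1) becomes
$$A\equiv Y^*Z'+s\tilde ZY^*,\qquad B\equiv Z'Y-Y\tilde Z\pmod{\mathcal R_0}.\tag{A.1}$$

**Step 2: separating input and output.** Let $\tau'=YY^*$ and $\tau''=Y^*Y$. By (A.1), modulo $\mathcal R_1$,
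$$E':=YA+sBY^*\equiv\tau'Z'+sZ'\tau',\qquad E'':=AY-Y^*B\equiv\tau''\tilde Z+s\tilde Z\tau''.$$

Pad $Y,A,B$ with zeros so that they are square, and use bases in which $Y=\operatorname{diag}(y_i)$ with $y_i\ge0$. Then
$$E'_{ij}=y_iA_{ij}+sy_jB_{ij},\qquad E''_{ij}=y_jA_{ij}-y_iB_{ij}.$$
If $y_i=y_j=0$, then $A_{ij},B_{ij}\in\mathcal R_0$ by (A.1). We include these entries among the coordinates of $Q$. Otherwise, divide the two equations by $(y_i^2+y_j^2)^{1/2}$. The resulting system has coefficients of modulus at most $\max\{1,|s|\}$. For $|\arg s|\le1$, its determinant has modulus
$$\frac{|y_i^2+sy_j^2|}{y_i^2+y_j^2}\ge\cos(1)\min\{1,|s|\}.$$

For $\tau\ge0$ and $E$ in the range of $L_\tau+R_\tau$, write
$$|E|_\tau^2=\langle E,(L_\tau+R_\tau)^{-1}E\rangle,$$
with the inverse taken on that range. We have shown that the remaining entries of $(A,B)$ have norm comparable to $(|E'|_{\tau'}^2+|E''|_{\tau''}^2)^{1/2}$.

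Both terms have the same form, so it remains to treat $|E|_\tau$, where
$$E\equiv\tau X+sX\tau\pmod{\mathcal R_1}$$
and $X$ is a resolvent of a matrix $\sigma$ of size $d\le n$. After rescaling $\sigma$, we may assume $1\le\sigma\le e^{2\ell}$.

**Step 3: reduction to off-diagonal blocks.** For any matrix $S$ with $SS^*=\tau$,
$$|E|_\tau^2=\min\{\|E_1\|^2+\|E_2\|^2:\ E=SE_1+E_2S^*\}.$$
Indeed, the map $(E_1,E_2)\mapsto SE_1+E_2S^*$ composed with its adjoint is $L_\tau+R_\tau$.

Put $T=\sigma^{-1/2}\tau\sigma^{-1/2}$ and $\tilde E=\sigma^{-1/2}E\sigma^{-1/2}$. Taking $S=\sigma^{1/2}T^{1/2}$, we obtain
$$e^{-\ell}|E|_\tau\le|\tilde E|_T\le|E|_\tau.$$
The function $\tilde X=\sigma^{1/2}X\sigma^{-1/2}$ is a resolvent of $\sigma$. Since $\tilde X+s\sigma^{-1/2}X\sigma^{1/2}$ is constant,
$$\tilde E\equiv T\tilde X-\tilde XT\pmod{\mathcal R_1}.$$

Diagonalize $T$, with eigenvalues $\theta_1\le\dots\le\theta_d$, so that $|\tilde E|_T^2=\sum|\tilde E_{ij}|^2/(\theta_i+\theta_j)$ over the pairs with $\theta_i+\theta_j>0$. If $\theta_i=\theta_j>0$, then $\tilde E_{ij}/\sqrt{2\theta_i}$ belongs to $\mathcal R_1$, and we include it in $Q$. For the other pairs,
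$$\tilde E_{ij}=(\theta_i-\theta_j)\,\Xi_{ij},$$
for a single matrix function $\Xi\equiv\tilde X\pmod{\mathcal R_1}$.

Put $\delta_m=\sqrt{\theta_{m+1}}-\sqrt{\theta_m}$. For $i<j$ with $\theta_j>0$,
$$\sum_{i\le m<j}\delta_m^2\ \le\ \frac{(\theta_i-\theta_j)^2}{\theta_i+\theta_j}\ \le\ 2n\sum_{i\le m<j}\delta_m^2.$$
The remaining part of $|\tilde E|_T$ is therefore comparable to the norm of $(\delta_m\Xi^{(m)})_{m<d}$. Here $\Xi^{(m)}$ is the off-diagonal part of $\Xi$ for the splitting $I=\{1,\dots,m\}$, $I^c=\{m+1,\dots,d\}$.

**Step 4: a Schur complement.** Fix $m$ and put $\mathcal L=L_\sigma+sR_\sigma$. Then $\Gamma:=\mathcal L\,\Xi$ belongs to $\mathcal R_2$. Let the indices $\mathrm d$ and $\mathrm o$ denote the block-diagonal and off-diagonal parts. Eliminating $\Xi_{\mathrm d}$ gives
$$\big(\mathcal L_{\mathrm{oo}}-\mathcal L_{\mathrm{od}}\mathcal L_{\mathrm{dd}}^{-1}\mathcal L_{\mathrm{do}}\big)\Xi^{(m)}=\Gamma_{\mathrm o}-\mathcal L_{\mathrm{od}}\mathcal L_{\mathrm{dd}}^{-1}\Gamma_{\mathrm d}=:Q^{(m)}.$$

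For $|\arg s|\le1$, the Hermitian part of $\mathcal L$ is at least $1$, so $\mathcal L^{-1}$ and $\mathcal L_{\mathrm{dd}}^{-1}$ are contractions. The operator norm of $\mathcal L$ is at most $e^{2\ell}(1+|s|)$. The inverse of the Schur complement is $(\mathcal L^{-1})_{\mathrm{oo}}$. Hence
$$\|\Xi^{(m)}\|\le\|Q^{(m)}\|\le2e^{4\ell}(1+|s|)^2\,\|\Xi^{(m)}\|.$$

Choose orthonormal bases that diagonalize the two diagonal blocks of $\sigma$, with eigenvalues $\lambda_j$. For $i\in I$ and $k\in I^c$,
$$Q^{(m)}_{ik}=\Gamma_{ik}-\sum_{j\in I^c}\frac{\sigma_{ij}\Gamma_{jk}}{\lambda_j+s\lambda_k}-\sum_{j\in I}\frac{s\,\Gamma_{ij}\sigma_{jk}}{\lambda_i+s\lambda_j}.$$
The same formula holds with $I$ and $I^c$ exchanged. Each index $j$ occurs in only one of the two sums. Thus every entry has at most $d\le n$ poles besides those listed in $\mathcal F$, and it is $O(|s|^2)$ at infinity.

Finally, collect the entries of all the matrices $\delta_mQ^{(m)}$ together with the coordinates set aside in Steps 2 and 3, over all $\nu$ and all pairs of groups. Divide them by $(1+s)^2$. The resulting function $Q$ satisfies part (2) and is comparable to $W$. ∎
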